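# Resistance Sparsifiers for Many Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resistance sparsifier is a reweighted subgraph that approximates the effective resistance between every two nodes. We ask for more: the subgraph must approximate the electrical energy of every demand supported on at most $k$ nodes, for all choices of these nodes at once. The case $k=2$ is resistance sparsification, and the case $k=n$ is spectral sparsification. We show that every connected weighted undirected graph on $n$ nodes has such a subgraph, of accuracy $1\pm\epsilon$, with

$$O\Big(\frac n\epsilon\cdot\min\Big\{k,\ \sqrt{k\log(2/\epsilon)},\ \frac1\epsilon\Big\}\Big)$$

edges, and that it can be found in randomized polynomial time. For $n\ge\epsilon^{-2}$, we prove that this size is optimal in the worst case, up to a constant factor, whenever $k\le\epsilon^{-1.99}$ or $k\ge\epsilon^{-2}$. Between these two ranges, a gap of $O(\sqrt{\log(2/\epsilon)})$ remains.

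## 1 Introduction

The number of edges needed to imitate a graph depends on which measurements the imitation has to survive. Suppose the graph is an electrical network. If current may be injected and extracted at all nodes simultaneously, the relevant notion is a *spectral sparsifier*, and $\Theta(n/\epsilon^2)$ edges are needed in the worst case [BSS12]. If only two nodes are probed at a time, the relevant notion is a *resistance sparsifier*.

Dinitz, Krauthgamer and Wagner [DKW15] discovered that the second task can be cheaper than the first. Their main theorem treats $D$-regular graphs with $D\ge\beta n$ and edge-expansion at least $\gamma D$. For $\epsilon>n^{-0.99}$ and large $n$, it gives a resistance sparsifier with $\epsilon^{-1}n(\log n)^{O(1/\beta\gamma^2)}$ edges. They conjectured that $\tilde O(n/\epsilon)$ edges suffice for every graph, and Chu et al. [CGP+18] proved this. The smallest published bound we know of is $O(\epsilon^{-1}n\log^{3.5}n)$, for unweighted graphs, by Lau, Wang and Zhou [LWZ24].

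Many natural measurements involve a few nodes, but more than two. One example is the resistance between two small sets. Another is the resistance between two nodes after a few new edges have been inserted. This suggests looking at the whole range between the two notions.

**Question 1.1.** How many edges are needed to preserve every electrical measurement made on at most $k$ nodes?

We answer this question up to a constant factor, except in a narrow range of $k$. The number of edges per node does not depend on $n$ or on the weights. It grows linearly in $k$ until $k\approx\log(1/\epsilon)$, then like $\sqrt k$, and it saturates near $k=1/\epsilon^2$.

### 1.1 Results and Techniques

All graphs are undirected and connected, with positive weights and no parallel edges. We write $L_G$ for the Laplacian of $G$ and $L_G^+$ for its pseudo-inverse. Logarithms are natural unless a base is shown. "Efficiently" means in randomized polynomial time, with failure probability at most $1/n$.

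**Definition 1.2 (Demand and Energy).** A *$k$-terminal demand* is a vector $b\in\mathbb R^V$ with at most $k$ nonzero entries, whose entries sum to zero. Its *energy* in $G$ is $b^TL_G^+b$. The energy of $e_u-e_v$ is the *effective resistance* $R_G(u,v)$.

**Definition 1.3 ($(k,\epsilon)$-Resistance Sparsifier).** Let $k\ge2$ and $\epsilon\in(0,1)$. A connected, spanning, reweighted subgraph $H$ of $G$ is a *$(k,\epsilon)$-resistance sparsifier* if every $k$-terminal demand $b$ satisfies

$$(1-\epsilon)\,b^TL_H^+b\le b^TL_G^+b\le(1+\epsilon)\,b^TL_H^+b .$$

For $k=2$ this is the definition in [DKW15]. In general it says that, for every set $S$ of at most $k$ nodes, the Schur complement of $L_H$ onto $S$ is a $(1\pm\epsilon)$-spectral approximation of that of $L_G$. In particular, $H$ preserves the resistance between any two disjoint sets of total size at most $k$. It also preserves all pairwise resistances after any $k/2-1$ edges are inserted into both graphs.

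Our main result is as follows.

**Theorem 1.4.** For every $k\ge2$ and $\epsilon\in(0,1)$, every weighted graph on $n$ nodes has a $(k,\epsilon)$-resistance sparsifier with

$$O\Big(\frac n\epsilon\cdot\min\Big\{k,\ \sqrt{k\log(2/\epsilon)},\ \frac1\epsilon\Big\}\Big)$$

edges. It can be found efficiently, in time polynomial in the input size for all $k$ and $\epsilon$.

For any fixed $k$ the size is $O(n/\epsilon)$. Compared with the main theorem of [DKW15], this removes the density, regularity and expansion assumptions, the restriction on $\epsilon$ and the logarithmic factors, and it strengthens the guarantee from pairs to $k$-tuples. Our subgraph uses general weights, whereas theirs uses only two weight values.

The subgraph does not have to be tailored to $k$. We deduce Theorem 1.4 from the following statement.

**Theorem 1.5.** For every $d\ge3$, every weighted graph on $n$ nodes has a reweighted subgraph with $O(nd)$ edges that is, simultaneously for all $k\ge2$, a $(k,\epsilon_k)$-resistance sparsifier with

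$$\epsilon_k=\frac1d\min\big\{k,\ \sqrt{k\log d},\ \sqrt d\big\}.$$

It can be found efficiently.

The factor $\sqrt{\log(2/\epsilon)}$ may look like the residue of a union bound, but it is necessary.

**Theorem 1.6.** Let $k\ge2$, $\epsilon\in(0,1)$, and

$$D=\frac1\epsilon\min\Big\{k,\ \sqrt{k\log\Big(2+\frac1{k\epsilon^2}\Big)},\ \frac1\epsilon\Big\}.$$

For every $n\ge\max\{D,2\}$ there is an unweighted graph on $n$ nodes all of whose $(k,\epsilon)$-resistance sparsifiers have $\Omega(nD)$ edges.

Theorems 1.4 and 1.6 match when $k\le\epsilon^{-2+c}$ for any fixed $c>0$, and when $k\ge\epsilon^{-2}$. For the remaining values of $k$ they differ by a factor $O(\sqrt{\log(2/\epsilon)})$, and we do not close this gap.

The algorithm repeatedly deletes a constant fraction of the edges by partial coloring. Consider a graph with $m$ edges, and put $\delta=n/m$. One round changes the normalized Laplacian by a matrix $M$ of norm $O(\sqrt\delta)$. The energy of a normalized demand $x$ then changes by $-x^TMx+O(\delta)$, so the task is to control $x^TMx$.

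We first find a large subspace of weight changes on which a Gaussian change gives $x^TMx$ standard deviation $O(\delta)$. A union bound over all $k$-terminal demands would now give error $\delta\sqrt{k\log n}$. To remove the dependence on $n$, we express all demands in two small dictionaries of vectors (Section 2).

- The first dictionary has total squared norm $O(n)$. It yields error $O(k\delta)$.
- In the second, each vector interacts noticeably with only $\delta^{-O(1)}$ others. It is then enough to control *connected* sets of dictionary vectors, which yields error $O(\delta\sqrt{k\log(1/\delta)})$.

There can be exponentially many connected sets. We impose constraints only for the small ones, and show that the large ones are handled by the randomness of the coloring (Section 3).

The lower bound (Section 5) shows that deleting half the edges of a clique perturbs the entries of its pseudo-inverse substantially on average. A pigeonhole argument then finds a small submatrix on which the perturbations add up.

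### 1.2 Related Work

Jambulapati and Sidford [JS18] and Chu et al. [CGP+18] showed that a pseudo-inverse quadratic form is preserved to accuracy $\epsilon$ by combining a $\sqrt\epsilon$-spectral approximation with an $\epsilon$-approximation of one Laplacian quadratic form. We use this reduction in Section 4. Jambulapati et al. [JSS+25] gave a nearly-linear time construction of size $\tilde O(n/\epsilon)$ for polynomially bounded weights.

The closest earlier work is [LWZ24]. For an unweighted graph and a prescribed set $\mathcal K$ of vectors, it preserves the quadratic forms of $\mathcal K$ with $O(\epsilon^{-1}n\log^3n\cdot\max\{1,\sqrt{\log(|\mathcal K|/n)}\})$ edges. Taking $\mathcal K$ to be a net shows that a $\sqrt k$ dependence, up to powers of $\log n$, is implicit there. Li and Schild [LS18] study a different problem, in which one subspace of demands is fixed in advance.

For $k=2$, Kalman and Krauthgamer [KK21] proved a lower bound of $\Omega(n/\sqrt\epsilon)$ edges. Ding et al. [DGL+24] proved that resistance sketches need $\Omega(n/\epsilon)$ bits.

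Several of our tools are borrowed. Sparsification by partial coloring is due to Reis and Rothvoss [RR20], and we color with Rothvoss's projection algorithm [Rot17], as extended in [RR23]. Discarding the top eigenspace of a Gram matrix is a device from [PV23, LWZ24]. Our dictionaries are built from the bunches of Thorup and Zwick [TZ05]. Bilu and Linial [BL06] used a reduction to connected sets in their analysis of lifts. The pigeonhole step of the lower bound follows Kővári, Sós and Turán [KST54].

## 2 Dictionaries for Sparse Demands

This section reduces $k$-terminal demands to pairs of nodes, and then reduces the $\binom n2$ pairs to two much smaller families of vectors.

**Notation and terminology.** Fix a graph $G(V,E,w)$ with Laplacian $L$. We work in the $(n-1)$-dimensional space orthogonal to the all-ones vector. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Pi_W$ for the orthogonal projection onto $W$. Put $p_u=L^{+/2}e_u$, so that $|p_u-p_v|^2=R_G(u,v)$. The *pair vectors* are

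$$x_{uv}=\frac{p_u-p_v}{|p_u-p_v|},\qquad u\ne v .$$

A *$k$-terminal vector* is a unit vector of the form $L^{+/2}b$, where $b$ is a $k$-terminal demand. The *cost* of a linear combination is the sum of the absolute values of its coefficients.

### 2.1 Reduction to Pairs

**Lemma 2.1.** Every $k$-terminal vector is a combination of at most $k-1$ pair vectors, of cost at most $\sqrt k$.

*Proof.* Let $x=L^{+/2}b$, and let $S$ be the support of $b$. The Schur complement of $L$ onto $S$ is the Laplacian of a connected graph on $S$, with weights $w'$, in which all demands on $S$ keep their energies. Let $f$ be the electrical flow routing $b$ in that graph. Then

$$b=\sum f_{uv}(e_u-e_v),\qquad \sum f_{uv}^2/w'_{uv}=1 ,$$

and Foster's theorem gives $\sum w'_{uv}R_G(u,v)=|S|-1$. Hence $x=\sum f_{uv}\sqrt{R_G(u,v)}\,x_{uv}$, and by Cauchy–Schwarz the cost is at most $\sqrt{|S|-1}$.

Minimizing the cost over all combinations of pair vectors from $S$ is a linear program. A basic optimal solution uses linearly independent vectors, and so at most $|S|-1$ of them. ∎

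### 2.2 A Dictionary of Small Total Norm

The next lemma is one level of the construction in [TZ05].

**Lemma 2.2.** Let $U\subseteq V$ and $J\ge1$. One can efficiently find a set $A\subseteq U$ with $|A|\le3|U|/J$, and a set $F$ of at most $3J|U|$ pairs from $U$, with the following property. For every pair $\{u,v\}\notin F$ from $U$ there are $u',v'\in A$ such that

1. $|p_u-p_{u'}|$ and $|p_v-p_{v'}|$ are at most $|p_u-p_v|$;
2. either $u'=u$ or $\{u,u'\}\in F$, and likewise for $v$.

*Proof.* Put each node of $U$ in $A$ independently with probability $1/J$. For each $u$, list the other nodes of $U$ by increasing distance from $p_u$. Add to $F$ the pairs $\{u,v\}$ for all $v$ up to and including the first member of $A$ on the list, or for the whole list if there is none. In expectation $u$ adds at most $J$ pairs. By Markov's inequality both size bounds hold with probability at least $1/3$, and we repeat until they do.

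If $\{u,v\}\notin F$, then some member of $A$ precedes $v$ on the list of $u$. Let $u'$ be the first one, and define $v'$ symmetrically. ∎

**Lemma 2.3.** One can efficiently find a family $Y$ of $O(n)$ vectors with $\sum_{y\in Y}|y|^2=O(n)$, such that for every $k$, every $k$-terminal vector is a combination of $Y$ of cost at most $4\sqrt k$.

*Proof.* Let $U_0=V$. Apply Lemma 2.2 to $U_j$ with $J=300$, call the resulting sets $U_{j+1}$ and $F_j$, and continue until $U_j$ is empty. Then $|U_j|\le n/100^j$ and $|F_j|\le900n/100^j$. Let $Y$ consist of the vectors $6^jx_{uv}$ for all $j$ and all $\{u,v\}\in F_j$. Their total squared norm is at most $900n\sum_j(36/100)^j=O(n)$.

By Lemma 2.1 it suffices to represent each pair vector at cost $4$. Fix $u\neq v$ and let $r=|p_u-p_v|$. At level $j$ we hold two nodes of $U_j$ at distance at most $3^jr$, starting with $u,v$ at level $0$.

- If the two nodes coincide, we stop.
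- If they form a pair of $F_j$, we use that pair and stop.
- Otherwise we replace them by the two nodes of $U_{j+1}$ given by Lemma 2.2. This uses at most two pairs of $F_j$, each of length at most $3^jr$, and the new distance is at most $3^{j+1}r$.

The process ends, since $F_j$ contains all pairs from $U_j$ when $U_{j+1}$ is empty. It expresses $p_u-p_v$ in terms of $Y$ at cost at most $\sum_j2\cdot3^jr/6^j=4r$. ∎

### 2.3 A Dictionary with Bounded Overlap

The second dictionary may be larger. In exchange, it gives sparse representations, and its vectors cannot concentrate in any direction.

**Lemma 2.4.** For every $J\ge1$ one can efficiently find a subspace $W$ with $\dim W\le6n/J$, and vectors $\{z_f\}_{f\in F}$ with $|F|\le3Jn$, such that

1. $|z_f|\le1$ for all $f$, and $\sum_fz_fz_f^T\preceq J^2I$;
2. for every $k$ and every $k$-terminal vector $x$, the projection $\Pi_{W^\perp}x$ is a combination of at most $2k$ of the $z_f$, of cost at most $2\sqrt k$.

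*Proof.* Apply Lemma 2.2 to $V$, obtaining $A$ and $F$. Let $W_1$ be the span of the differences $p_a-p_{a'}$ for $a,a'\in A$. Let $W_2$ be the span of the eigenvectors of $\sum_{f\in F}x_fx_f^T$ with eigenvalue above $J^2$. This matrix has trace $|F|\le3Jn$, so both subspaces have dimension at most $3n/J$. Put $W=W_1+W_2$ and $z_f=\Pi_{W^\perp}x_f$. Item 1 holds because $W^\perp\subseteq W_2^\perp$.

For $\{u,v\}\notin F$, write

$$p_u-p_v=(p_u-p_{u'})+(p_{u'}-p_{v'})+(p_{v'}-p_v).$$

The middle term lies in $W$. So the projection of every pair vector is a combination of at most two $z_f$, of cost at most $2$. Item 2 now follows from Lemma 2.1. ∎

## 3 Deleting a Constant Fraction of the Edges

For an edge $e=uv$ put $v_e=\sqrt{w_e}\,(p_u-p_v)$, so that $\sum_ev_ev_e^T=I$. For $s\in\mathbb R^E$ define

$$M(s)=\sum_es_ev_ev_e^T .$$

Replacing each weight $w_e$ by $(1+s_e)w_e$ turns $L$ into $L^{1/2}(I+M(s))L^{1/2}$. We also write

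$$\varphi(k,\delta)=\min\big\{k\delta,\ \delta\sqrt{k\log(1/\delta)},\ \sqrt\delta\big\}.$$

**Theorem 3.1.** There are absolute constants $\delta_0,\beta_0>0$ such that the following holds. Let $G$ have $m$ edges, with $\delta:=n/m\le\delta_0$. In randomized polynomial time, with failure probability at most $n^{-3}$, one can find $s\in[-1,1]^E$ such that

1. at least $\beta_0m$ coordinates of $s$ equal $-1$;
2. $\|M(s)\|=O(\sqrt\delta)$;
3. $|x^TM(s)x|=O(\varphi(k,\delta))$ for every $k\ge2$ and every $k$-terminal vector $x$.

Since $m\le n^2$, we have $\delta\ge1/n$. In particular $n\ge1/\delta_0$ is large.

### 3.1 Gaussian Tools

Let $\gamma_X$ denote the standard Gaussian measure on a Euclidean space $X$. We use two published results.

**Theorem 3.2 (Royen [Roy14]).** If $K_1,K_2\subseteq X$ are closed, convex and symmetric about the origin, then $\gamma_X(K_1\cap K_2)\ge\gamma_X(K_1)\gamma_X(K_2)$.

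**Theorem 3.3 (Jambulapati, Reis and Tian [JRT24], building on [RR20]).** There is an absolute constant $C$ such that the following holds. Let $A_1,\dots,A_m$ be positive semidefinite $r\times r$ matrices with $\sum_iA_i\preceq I$ and $r\le m$. Then

$$\gamma_{\mathbb R^m}\Big\{s:\Big\|\sum_is_iA_i\Big\|\le C\sqrt{r/m}\Big\}\ge e^{-Cm}.$$

We also use three standard facts.

- If $K\subseteq\mathbb R^m$ is symmetric and convex and $X$ is a subspace, then $\gamma_X(K\cap X)\ge\gamma_{\mathbb R^m}(K)$. This follows from Anderson's inequality.
- A centered Gaussian variable of variance $\tau^2$ lies in $[-t,t]$ with probability at least $\exp(-O(\tau^2/t^2))$.
- A centered Gaussian vector $\xi$ with $\mathbb E|\xi|^2\le\tau^2$ satisfies $\Pr[|\xi|>t]\le2e^{-t^2/4\tau^2}$.

The first item of the next lemma is essentially from [Rot17, RR23]. Since we need both items for the same output, we give a proof in Appendix A.

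**Lemma 3.4.** For every $\alpha>0$ there are $\rho,\beta\in(0,1)$ such that the following holds for all large $m$. Let $X\subseteq\mathbb R^m$ be a subspace of dimension at least $m/2$. Let $K\subseteq X$ be closed, symmetric and convex, with $\gamma_X(K)\ge e^{-\alpha m}$. Draw $g\sim\gamma_X$, and let $\rho s$ be the point of $K\cap[-\rho,\rho]^m$ nearest to $g$. Then

1. with probability $1-e^{-\Omega(m)}$, at least $\beta m$ coordinates of $s$ equal $\pm1$;
2. for all $a\in X$ and $t>0$, we have $\Pr[|\langle a,s\rangle|>t/\rho]\le2e^{-t^2/2|a|^2}$.

### 3.2 Constructing the Convex Body

Take $Y$ from Lemma 2.3. Take $W$ and $\{z_f\}_{f\in F}$ from Lemma 2.4 with $J=\delta^{-4}$. We define the body $K$ in four steps.

**Step 1: the subspace.** Consider the three quantities

$$|v_e|^2,\qquad\sum_{y\in Y}\langle v_e,y\rangle^2,\qquad\delta^{-4}\,|\Pi_Wv_e|^2 .$$

Because $\sum_ev_ev_e^T=I$, each of them sums to $O(n)$ over the edges. By Markov's inequality, there are an absolute constant $C_0$ and a set $E'$ of $m'\ge m/2$ edges on which all three are at most $C_0\delta$. From now on $s$ is supported on $E'$, and sums over $e$ range over $E'$.

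The quadratic form $s\mapsto\|M(s)\|_F^2$ has trace $\sum_e|v_e|^4\le m'C_0^2\delta^2$. Put $\sigma=2C_0\delta$. At most $m'/4$ eigenvalues of this form exceed $\sigma^2$. Let $X\subseteq\mathbb R^{E'}$ be spanned by the eigenvectors of the remaining eigenvalues. Then $\dim X\ge m'/2$, and

$$|x^TM(s)y|\le\sigma\,|x|\,|y|\,|s|\qquad\text{for all }s\in X\text{ and all }x,y. \tag{1}$$

Let $g\sim\gamma_X$. By (1), the variable $x^TM(g)y$ has variance at most $\sigma^2|x|^2|y|^2$. Since the covariance of $g$ is at most the identity, we also have

$$\mathbb E\Big|\sum_eg_ea_e\Big|^2\le\sum_e|a_e|^2\qquad\text{for any scalars or vectors }a_e. \tag{2}$$

**Step 2: the interaction graph.** For $f,f'\in F$ put

$$q_{ff'}=\langle z_f,z_{f'}\rangle^2+\sum_e\langle v_e,z_f\rangle^2\langle v_e,z_{f'}\rangle^2 .$$

By Lemma 2.4(1) and $|v_e|\le1$, every $f$ satisfies

$$\sum_{f'}q_{ff'}\le J^2|z_f|^2+J^2\sum_e\langle v_e,z_f\rangle^2\le2\delta^{-8}. \tag{3}$$

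Call distinct $f,f'$ *adjacent* if $q_{ff'}\ge\delta^5$. By (3), the resulting graph on $F$ has maximum degree at most $\Delta:=2\delta^{-13}$. It therefore has at most $|F|(e\Delta)^j$ connected vertex sets of size $j$.

For each connected set $T$ of size $j$, fix a $\frac14$-net of size $e^{O(j)}$ on the unit sphere of $\mathrm{span}\{z_f:f\in T\}$. Let $\mathcal N_j$ be the union of these nets. Since $|F|\le3\delta^{-4}n$ and $\delta_0$ is small,

$$|\mathcal N_j|\le n\,\delta^{-18j}. \tag{4}$$

**Step 3: the constraints.** Put $t_j=7\sigma\sqrt{j\log(1/\delta)}$ and $j_0=\log n/\log(1/\delta)$. Let $K$ be the set of $s\in X$ such that $M=M(s)$ satisfies the following, where $C_1$ is a large absolute constant.

- **(K1)** $\|M\|\le C_1\sqrt\delta$ and $\|\Pi_WM\Pi_W\|\le C_1\delta^{5/2}$.
- **(K2)** $|y^TMy'|\le\delta$ for all $y,y'\in Y$.
- **(K3)** $|\Pi_WMz_f|\le\delta^2$ for all $f\in F$.
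- **(K4)** $|z_f^TMz_{f'}|\le\delta^2$ for all distinct non-adjacent $f,f'\in F$.
- **(K5)** $|z^TMz|\le t_j$ for all $j\le j_0$ and all $z\in\mathcal N_j$.

Each constraint defines a closed symmetric convex set. By (4) and the choice of $j_0$, there are only $n^{O(1)}$ constraints.

**Step 4: the measure.**

**Lemma 3.5.** If $\delta_0$ is small enough, then $\gamma_X(K)\ge e^{-\alpha m'}$ for an absolute constant $\alpha$.

*Proof.* By Theorem 3.2, it suffices to bound the product of the measures of the individual constraints.

For (K1), apply Theorem 3.3 to the matrices $v_ev_e^T$, and again to their compressions to $W$, which has dimension at most $6\delta^4n$. Then pass to the section by $X$. Each of the two constraints has measure $e^{-O(m)}$.

For (K2), inequality (2) and the choice of $E'$ give

$$\sum_{y,y'\in Y}\mathrm{Var}\big(y^TM(g)y'\big)\le\sum_e\Big(\sum_{y\in Y}\langle v_e,y\rangle^2\Big)^2\le m'C_0^2\delta^2 .$$

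So the product of the measures of these constraints is $e^{-O(m)}$.

For each remaining family, we show that the failure probabilities are at most $1/2$ and sum to at most $n$. The product of the measures in that family is then at least $e^{-2n}$.

For (K3), inequality (2) gives

$$\mathbb E|\Pi_WM(g)z_f|^2\le\sum_e|\Pi_Wv_e|^2\langle v_e,z_f\rangle^2\le C_0\delta^5 .$$

Each of the at most $3\delta^{-4}n$ constraints therefore fails with probability at most $2e^{-1/(4C_0\delta)}$.

For (K4), the variance of $z_f^TM(g)z_{f'}$ is at most $q:=q_{ff'}<\delta^5$. If $q=0$ the constraint never fails. Otherwise, since $q^{-1}e^{-\delta^4/2q}$ is increasing on $(0,\delta^4/2)$, it fails with probability at most

$$2e^{-\delta^4/2q}\le q\cdot2\delta^{-5}e^{-1/(2\delta)} .$$

By (3), the values $q_{ff'}$ sum to at most $6\delta^{-12}n$. The failure probabilities thus sum to at most $12\delta^{-17}e^{-1/(2\delta)}n\le n$.

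For (K5), a constraint indexed by $z\in\mathcal N_j$ fails with probability at most $2e^{-t_j^2/2\sigma^2}\le2\delta^{24j}$. By (4), these sum to at most $2n\sum_{j\ge1}\delta^{6j}\le n$. ∎

### 3.3 Completing the Proof of Theorem 3.1

Apply Lemma 3.4 to $K$, obtaining $s\in[-1,1]^{E'}$. The constants $\rho,\beta$ are absolute, and $M=M(s)$ satisfies (K1)–(K5) with the right-hand sides divided by $\rho$. This proves item 2. After replacing $s$ by $-s$ if necessary, at least $\beta m'/2\ge\beta m/4$ coordinates equal $-1$ with probability $1-e^{-\Omega(m)}$. This proves item 1.

Next we extend (K5) to the large connected sets. By (1), for a unit vector $z$ the functional $s\mapsto z^TM(s)z$ has norm at most $\sigma$ on $X$. By Lemma 3.4(2) and (4), the probability that $|z^TMz|>t_j/\rho$ for some $j>j_0$ and some $z\in\mathcal N_j$ is at most

$$\sum_{j>j_0}2n\delta^{6j}\le4n^{-5}.$$

Assume this does not happen. The norm of a quadratic form is at most twice its maximum absolute value on a $\frac14$-net. Hence, for every connected set $T$,

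$$|z^TMz|\le O\big(\delta\sqrt{|T|\log(1/\delta)}\big)\,|z|^2\qquad\text{for all }z\in\mathrm{span}\{z_f:f\in T\}. \tag{5}$$

Now let $x$ be a $k$-terminal vector. By (K1), $|x^TMx|=O(\sqrt\delta)$. By Lemma 2.3 and (K2), $|x^TMx|\le16k\delta/\rho$. It remains to prove the bound $O(\delta\sqrt{k\log(1/\delta)})$. We may assume $k\le1/\delta$, since otherwise this bound is weaker than $O(\sqrt\delta)$.

Write $x=x_W+z$ with $x_W\in W$ and $z\in W^\perp$. Both parts have norm at most $1$. By Lemma 2.4,

$$z=\sum_{f\in T}c_fz_f,\qquad|T|\le2k,\qquad\sum_f|c_f|\le2\sqrt k .$$

By (K1) and (K3), the terms involving $x_W$ are small:

$$|x_W^TMx_W|+2|x_W^TMz|=O(\delta^{5/2})+O(\sqrt k\,\delta^2)=O(\delta).$$

Split $T$ into its connected components $T_1,\dots,T_r$ in the interaction graph, and let $z^{(i)}=\sum_{f\in T_i}c_fz_f$. Indices in different components are non-adjacent, so their vectors have inner product at most $\delta^{5/2}$ in absolute value. Therefore

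$$\sum_i|z^{(i)}|^2\le|z|^2+4k\delta^{5/2}\le2 .$$

Apply (5) inside each component, and (K4) between components. This gives

$$|z^TMz|\le O\big(\delta\sqrt{k\log(1/\delta)}\big)\sum_i|z^{(i)}|^2+4k\cdot\frac{\delta^2}\rho=O\big(\delta\sqrt{k\log(1/\delta)}\big),$$

which proves item 3.

Finally, consider the running time. Only the nets with $j\le j_0$ are constructed, and they can be obtained by rounding to a grid. The body $K$ is given by polynomially many explicit norm constraints, so the nearest point is computed by convex programming. Finite precision is harmless: changing each coordinate of $s$ by at most $n^{-10}$ changes $M(s)$ by at most $n^{-10}$ in norm. Allowing $O(\log n)$ trials in each call to Lemma 2.2, the total failure probability is at most $n^{-3}$. ∎

## 4 Resistance Sparsification

We now iterate Theorem 3.1.

*Proof of Theorem 1.5.* Let $c>0$ be a small absolute constant. Starting from $G$, and as long as the current graph has more than $nd/c$ edges, apply Theorem 3.1 to it and replace each weight $w_e$ by $(1+s_e)w_e$. Each round deletes a $\beta_0$ fraction of the edges. So there are $O(\log n)$ rounds, all of them succeed with probability at least $1-1/n$, and the final graph $H$ has $O(nd)$ edges.

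Consider one round, with parameter $\delta<c/d$ and matrix $M$. For small $c$ we have $\|M\|\le1/2$, so the graph remains connected. Let $b\neq0$ be a $k$-terminal demand, scaled so that $x=L^{+/2}b$ is a unit vector for the current Laplacian $L$. The energy of $b$ changes from $1$ to

$$x^T(I+M)^{-1}x=1-x^TMx+x^TM(I+M)^{-1}Mx .$$

The last term lies between $0$ and $2\|M\|^2=O(\delta)$, and $\delta\le\varphi(k,\delta)$. Hence the logarithm of the energy changes by $O(\varphi(k,\delta))$.

The function $\varphi(k,\delta)/\sqrt\delta$ is nondecreasing on $(0,1/e]$. The parameters $\delta_i$ of the rounds increase geometrically and stay below $c/d$. The total change in the logarithm of the energy is therefore at most

$$O\Big(\sum_i\varphi(k,\delta_i)\Big)\le O\Big(\varphi(k,1/d)\sum_i\sqrt{d\delta_i}\Big)=O(\sqrt c)\cdot\epsilon_k .$$

For small $c$ this is at most $\epsilon_k/2$, simultaneously for all $k$ and $b$. Thus $H$ is a $(k,\epsilon_k)$-resistance sparsifier for every $k$. ∎

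*Proof of Theorem 1.4.* Apply Theorem 1.5 with

$$d=\frac C\epsilon\min\Big\{k,\ \sqrt{k\log(2/\epsilon)},\ \frac1\epsilon\Big\}$$

for a large absolute constant $C$. Since $d\le C/\epsilon^2$, we have $\log d=O(\log C\cdot\log(2/\epsilon))$. Whichever term attains the minimum, the corresponding term in the definition of $\epsilon_k$ is at most $\epsilon$. ∎

## 5 The Lower Bound

The hard instance consists of cliques that are just small enough to be incompressible.

**Lemma 5.1.** Let $\epsilon\le1/10$. Let $a,\ell$ be integers with $1\le a\le\ell\le\max\{1,k/4\}$, and let $N$ be an even integer with

$$2^{a+1}\ell\le N<\frac{\sqrt{a\ell}}{256\,\epsilon}.$$

Then every $(k,\epsilon)$-resistance sparsifier of $K_N$ keeps more than half of the edges.

*Proof.* Scale all weights by $1/N$. The Laplacian of the clique is then the projection $\Pi$ orthogonal to the all-ones vector. Suppose that $H$ is a sparsifier with at most half of the edges, and let $Z=L_H^+-\Pi$. The rows and columns of $Z$ sum to zero, and

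$$|b^TZb|\le2\epsilon|b|^2\qquad\text{for every $k$-terminal demand }b. \tag{6}$$

**The degrees are bounded.** Let $d_u$ be the weighted degree of $u$ in $H$, and let $\pi_y$ be the weight of $uy$ in $H$ divided by $d_u$. The demand $L_He_u/d_u=\sum_y\pi_y(e_u-e_y)$ has energy $1/d_u$ in $H$. All resistances between distinct nodes of $H$ lie in $[2/1.1,\,2/0.9]$. Therefore

$$\frac1{d_u}=\sum_{y,y'}\pi_y\pi_{y'}\,\frac{R_H(u,y)+R_H(u,y')-R_H(y,y')}2\ge\frac12 ,$$

and so $d_u\le2$.

**The entries of $Z$ are large on average.** We have $L_HZ=\Pi-L_H$. This matrix equals $-1/N$ at every ordered pair of distinct non-adjacent nodes, so the absolute values of its entries sum to at least $(N-1)/2\ge N/4$. Each column of $L_H$ has absolute sum at most $4$. Hence $\sum_{u,v}|Z_{uv}|\ge N/16$, and the mean of $|Z_{uv}|$ is at least $\mu:=1/(16N)$.

Choose two independent uniformly random partitions of the nodes into ordered pairs, $\{(u_i,u_i')\}$ and $\{(v_j,v_j')\}$. Define the $\frac N2\times\frac N2$ matrix

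$$B_{ij}=(e_{u_i}-e_{u_i'})^TZ(e_{v_j}-e_{v_j'}).$$

Conditioned on $u_i=u$ and $v_j=v$, the expectation of $B_{ij}$ is $(\frac N{N-1})^2Z_{uv}$. By Jensen's inequality, $\mathbb E|B_{ij}|\ge\mu$. Fix partitions for which the mean of $|B_{ij}|$ is at least $\mu$.

**A submatrix with aligned signs.** Keep the $a$ rows of $B$ with the largest absolute sums. Their total absolute sum is at least $a\mu N/2$. Classify the columns by their sign patterns on these rows, treating zero as positive. Split each class into as few groups of at most $\ell$ columns as possible. The number of groups is at most $2^a+N/(2\ell)\le N/\ell$. So some group $\Gamma$ has total absolute sum at least $a\ell\mu/2$ on the kept rows.

Let $\xi_i\in\{\pm1\}$ be the sign pattern of $\Gamma$, and put

$$x=\sum_{i\text{ kept}}\xi_i(e_{u_i}-e_{u_i'}),\qquad y=\sum_{j\in\Gamma}(e_{v_j}-e_{v_j'}).$$

Then $x^TZy\ge a\ell\mu/2$ and $|x||y|\le2\sqrt{a\ell}$. The two vectors are supported on at most $4\ell$ nodes in total.

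If $4\ell\le k$, then (6) and polarization give $x^TZy\le2\epsilon|x||y|\le4\epsilon\sqrt{a\ell}$. Otherwise $a=\ell=1$. In that case $x^TZy$ is half of a signed sum of four terms of the form $(e_u-e_v)^TZ(e_u-e_v)$, so it is at most $8\epsilon$ by (6). In both cases $a\ell\mu/2\le8\epsilon\sqrt{a\ell}$. This means $N\ge\sqrt{a\ell}/(256\epsilon)$, a contradiction. ∎

*Proof of Theorem 1.6.* If $\epsilon>2^{-20}$, then $D=O(1)$, and the bound holds because a sparsifier is connected. Otherwise set

$$\ell=\Big\lfloor\min\big\{\max\{1,k/4\},\ 2^{-40}\epsilon^{-2}\big\}\Big\rfloor,\qquad Q=\frac1{\epsilon\sqrt\ell}\ge2^{20},\qquad a=\min\{\ell,\ \lfloor\log_2Q\rfloor-12\}.$$

Let $N$ be an even integer between $\sqrt{a\ell}/(1024\epsilon)$ and $\sqrt{a\ell}/(512\epsilon)$. Then $N\ge\ell Q/1024\ge2^{a+1}\ell$, so Lemma 5.1 applies.

Moreover,

$$\ell=\Theta(\min\{k,\epsilon^{-2}\}),\qquad a=\Theta\Big(\min\Big\{\ell,\ \log\Big(2+\frac1{k\epsilon^2}\Big)\Big\}\Big),$$

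which gives $N=\Theta(D)$. Also $N\le D\le n$, because $a\ell$ is at most each of $k^2$, $\epsilon^{-2}$ and $k\log(2+1/(k\epsilon^2))$. For the last of these, use $a\le\log(2+1/(\ell\epsilon^2))$ and the fact that $t\log(2+1/(t\epsilon^2))$ is increasing in $t$.

Take $\lfloor n/N\rfloor$ disjoint copies of $K_N$, and connect them and the leftover nodes by bridges in a tree pattern. A demand inside one clique sends no current across a bridge. So every $(k,\epsilon)$-resistance sparsifier of this graph restricts to one for each clique. By Lemma 5.1, it has at least $\lfloor n/N\rfloor\cdot N(N-1)/4=\Omega(nD)$ edges. ∎

## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 3.4

The nearest-point map onto a closed symmetric convex set is odd and $1$-Lipschitz. Hence $\langle a,\rho s\rangle$ is an $|a|$-Lipschitz function of $g$ with mean zero. Item 2 follows from Gaussian concentration.

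For item 1, let $N=\dim X\ge m/2$. We first show that there is $c=c(\alpha)\in(0,1)$ such that every closed symmetric convex $K'\subseteq X$ with $\gamma_X(K')\ge e^{-2\alpha m}$ satisfies

$$\mathbb E\,\mathrm{dist}(g,K')\le(1-c)\sqrt N. \tag{7}$$

Let $K''$ be the intersection of $K'$ with the ball of radius $2\sqrt N$. By Theorem 3.2 it has measure at least $\frac34e^{-4\alpha N}$, and hence volume at least $\frac34e^{-4\alpha N}(2\pi)^{N/2}$. This is the volume of a ball of radius $\Omega_\alpha(\sqrt N)$. By Urysohn's inequality,

$$\mathbb E\max_{x\in K''}\langle g,x\rangle\ge c_1N\qquad\text{for some }c_1=c_1(\alpha)\in(0,1).$$

Let $x$ be the maximizer and let $t=c_1/4$. Then $tx\in K'$, and

$$\mathbb E|g-tx|^2\le N-2tc_1N+4t^2N=(1-c_1^2/4)N .$$

This proves (7).

Set $\rho=c/8$. For $I\subseteq[m]$ let $K_I=\{x\in K:|x_i|\le\rho\text{ for all }i\in I\}$. Each of these slabs has measure at least $\rho/2$. If $\beta$ is small and $|I|\le\beta m$, then Theorem 3.2 gives

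$$\gamma_X(K_I)\ge e^{-\alpha m}(\rho/2)^{\beta m}\ge e^{-2\alpha m}.$$

By (7) and Gaussian concentration, $\mathrm{dist}(g,K_I)\le(1-3c/4)\sqrt N$ except with probability $e^{-c^2N/32}$. For $\beta$ small enough, a union bound shows that this holds for all $I$ with $|I|\le\beta m$, with probability $1-e^{-\Omega(m)}$.

Also with probability $1-e^{-\Omega(m)}$, we have $|g|>(1-c/2)\sqrt N$. Since $|\rho s|\le\rho\sqrt m\le c\sqrt N/4$, this implies $|g-\rho s|>(1-3c/4)\sqrt N$.

Now let $I$ be the set of coordinates where $|s_i|=1$. The other cube constraints are slack at $\rho s$, so by convexity $\rho s$ is also the point of $K_I$ nearest to $g$. Thus $\mathrm{dist}(g,K_I)>(1-3c/4)\sqrt N$, which forces $|I|>\beta m$. ∎
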